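# WHEN DO MANY DAGS COLLAPSE INTO ONE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A body of independency information that no single graph captures can often be spread over several graphs, each displaying part of it and asserting nothing false. This paper asks how much these graphs must overlap before they can be replaced by one.

Call a dependency model *k-coherent* if any *k* of its statements are displayed together by one of its I-maps. We prove that when the I-maps are Directed Acyclic Graphs (DAGs) over the variables of the model, 2-coherence implies that the model has a perfect DAG map. When the DAGs may contain hidden variables, 4-coherence implies that the model has a perfect map of that kind. Both numbers are best possible.

It follows that every sound disjunctive axiom of d-separation is derivable from sound axioms with at most four antecedents, and that three antecedents are not enough. These axioms are infinitely many, and their right-hand sides have unbounded length. Geiger's conjecture that d-separation has no bounded complete set of disjunctive axioms is therefore false when the bound is on the number of antecedents.

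## 1. INTRODUCTION

A reasoning system that stores its knowledge of irrelevance in graphs may need more than one graph. Suppose it knows that $a$ and $b$ are independent both before and after $c$ is learned, and that no other independencies hold. The DAG $a\to c\leftarrow b$ accounts for the first fact and $a\to c\to b$ for the second. Neither asserts anything false. Yet every DAG that displays both facts also displays a false one.

[Geiger 1988] studied such collections under the name *multi-DAGs*. He showed that they represent exactly the dependency models closed under symmetry, decomposition and weak union. This class is large because each statement may be given a graph of its own. We ask what happens when statements must be accounted for several at a time. *Is there a number $k$, independent of the number of variables, such that if every $k$ statements of a model fit into a DAG that asserts nothing false, then all of them do?*

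There are reasons to expect a negative answer. Acyclicity is a global property, and an active path can be arbitrarily long. Geiger exhibited sound Horn axioms of every large *arity* (number of antecedents) that do not reduce to Horn axioms of smaller arity. He extended the argument to *functional-restricted* axioms, whose right-hand sides use only Boolean combinations of the sets on the left, and conjectured that no bounded set of disjunctive axioms is complete. Irreducible axioms of unbounded arity also occur for probabilistic independence ([Studený 1992]).

The answer is nevertheless positive. The least such $k$ is **two** for DAGs over the given variables, and **four** for DAGs that may contain hidden variables.

For undirected graphs, the axioms of [Pearl & Paz 1986] already have at most two antecedents. For DAGs, the closest earlier results are the following.

- Verma's characterization, reported in [Geiger 1988], quantifies over all variables and uses unboundedly many statements as premises.
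- [Sadeghi 2017] gives conditions for perfect representation that require the existence of a suitable preorder of all the variables.
- [Li 2008] and [Studený 2005, Remark 3.5] observe that no set of universal clauses has exactly the DAG models as its models, because marginals of DAG models obey the same clauses. That argument does not determine which sound axioms are needed to derive the others.

Our proofs borrow several ideas. Ancestral information is read from individual statements as in [Claassen & Heskes 2011]; see also [Meek & Sadeghi 2026]. Lemma 4(a) and condition (A) below are relatives of Sadeghi's ordered stability properties. Undetermined edges are oriented through chordality, as in [Meek 1995] and [Zhang 2008]. The induction in Lemma 9 was suggested by the parametrizing sets of [Hu & Evans 2020]. The difficulty here is that no generating graph is known to exist, and each step may consult only a few statements.

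Section 2 reviews the graphical facts we need. Section 3 defines coherence and proves the lower bounds. Section 4 constructs a candidate graph. Sections 5 and 6 prove that it is a perfect map, with and without hidden variables. Section 7 translates the results into axioms, and Section 8 summarizes.

## 2. DEPENDENCY GRAPHS WITH HIDDEN VARIABLES

Let $U$ be a finite set of variables. A *dependency model* $M$ is a set of statements $I(X,Z,Y)$, where $X,Z,Y$ are disjoint subsets of $U$. The *trivial* statements, with $X$ or $Y$ empty, always hold. Juxtaposition denotes union and binds more tightly than set difference. A *separator* of $a$ and $b$ is a set $Z$ with $I(a,Z,b)$.

**Definition:** A *mixed graph* $D$ has arrows $u\to v$ and bidirected edges $u\leftrightarrow v$, and no directed cycle. $An_D(S)$ consists of $S$ and its ancestors, and $S$ is *ancestral* if $An_D(S)=S$. The parents of $v$ form the set $pa_D(v)$. An interior node of a path is a *collider* if both of its edges on the path point into it. $D$ *displays* $I(X,Z,Y)$ if no path from $X$ to $Y$ has all its colliders in $An_D(Z)$ and all its other nodes outside $Z$.

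For a DAG this is d-separation. The models of mixed graphs over $U$ are exactly the restrictions to $U$ of models of DAGs over supersets of $U$ ([Richardson & Spirtes 2002], [Richardson 2003]). We therefore use mixed graphs in place of DAGs with hidden variables.

**Definition:** $D$ is an *I-map* of $M$ if every statement it displays holds in $M$. It is a *D-map* if it displays every statement of $M$, and a *perfect map* if it is both.

A *collider path* is a path all of whose interior nodes are colliders; a single edge qualifies. A walk with this property and distinct ends can be shortened to a collider path. The *moral graph* of an ancestral set $A$ joins two nodes when a collider path inside $A$ connects them.

We use four published facts.

**(F1)** ([Richardson 2003]) $D$ displays $I(X,Z,Y)$ iff $Z$ meets every path from $X$ to $Y$ in the moral graph of $An_D(XYZ)$.

**(F2)** ([Lauritzen & Sadeghi 2018]) $D$ displays $I(X,Z,Y)$ iff no walk from $X$ to $Y$ is *$Z$-open*, that is, has all its colliders in $Z$ and all its other nodes outside $Z$.

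**(F3)** ([Sadeghi 2017, Propositions 1 and 2]) The model of $D$ is a *compositional graphoid*. This means that it obeys symmetry and the following axioms:

- (decomposition) $I(X,Z,YW)\Rightarrow I(X,Z,Y)$
- (weak union) $I(X,Z,YW)\Rightarrow I(X,ZW,Y)$
- (contraction) $I(X,Z,Y)\ \&\ I(X,ZY,W)\Rightarrow I(X,Z,YW)$
- (intersection) $I(X,ZW,Y)\ \&\ I(X,ZY,W)\Rightarrow I(X,Z,YW)$
- (composition) $I(X,Z,Y)\ \&\ I(X,Z,W)\Rightarrow I(X,Z,YW)$

It also obeys *weak transitivity*: $I(a,Z,b)\ \&\ I(a,Zw,b)\Rightarrow I(a,Z,w)\text{ or }I(w,Z,b)$.

**(F4)** ([Sadeghi & Lauritzen 2014, Theorem 3]) Suppose no bidirected edge of $D$ joins a node to one of its ancestors, and every two nonadjacent nodes have a separator in $D$. Then $D$ is an I-map of every compositional graphoid that contains $I(u,An_D(uv)-uv,v)$ for all nonadjacent $u,v$.

**Lemma 1:** Let $D$ be a mixed graph.

(a) If $D$ displays $I(X,Z,Y)$ and $w\in An_D(XYZ)-XYZ$, then it displays $I(Xw,Z,Y)$ or $I(X,Z,Yw)$.

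(b) If $D$ displays $I(X,Z,Y)$ and $A\supseteq XY$ is ancestral, then it displays $I(X,Z\cap A,Y)$.

(c) Let $X=X_1X_2$, $Y=Y_1Y_2$ and $Z$ be disjoint. If for all $i,j\in\{1,2\}$ the graph displays $I(X_i,Z_{ij},Y_j)$ with $Z\subseteq Z_{ij}\subseteq XYZ$, then it displays $I(X,Z,Y)$.

**Proof:** (a) Once $Z$ is removed from the moral graph of $An_D(XYZ)$, the node $w$ cannot be connected to both $X$ and $Y$.

(b) The moral graph relevant to the new statement is a subgraph of the old one, and lies inside $A$.

(c) A shortest $Z$-open walk from $X$ to $Y$ has no interior node in $XY$. If its ends lie in $X_i$ and $Y_j$, it is also $Z_{ij}$-open. □

## 3. COHERENCE

**Definition:** A model $M$ over $U$ is *$k$-coherent* if every set of at most $k$ of its statements is displayed by a mixed graph over $U$ that is an I-map of $M$. It is *$k$-coherent by DAGs* if these I-maps can be chosen to be DAGs over $U$.

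We always use coherence in the same way. We select at most $k$ statements, take an I-map displaying them, and transfer to $M$ any further statement that this I-map displays. For example, by (F3), every 2-coherent model is a compositional graphoid.

The case $k=1$ gives Geiger's multi-DAG models, by a variant of his construction.

**Lemma 2:** A model is 1-coherent, in either sense, iff it obeys symmetry, decomposition and weak union.

**Proof:** Each of these axioms has one antecedent, which gives necessity. Conversely, let $I(X,Z,Y)$ hold. Order $U$ as $Z$, $X$, $Y$, and then the remaining nodes. Take the complete DAG in this order and delete the arrows from $X$ to $Y$. The result displays $I(X,Z,Y)$. Its only nonadjacent pairs are $x\in X$, $y\in Y$, and their separators contain $Z$ and lie in $XYZ$. Hence every statement it displays follows from $I(X,Z,Y)$ by the three axioms. □

The example in the introduction is 1-coherent by DAGs and violates weak transitivity. So one statement at a time is not enough. With hidden variables, even three are not enough.

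**Lemma 3:** Every mixed graph obeys the axiom

$$I(a,b,c)\ \&\ I(b,c,d)\ \&\ I(a,\emptyset,e)\ \&\ I(d,\emptyset,f)\ \Rightarrow\ I(a,\emptyset,c)\text{ or }I(b,\emptyset,d)\text{ or }I(a,b,e)\text{ or }I(d,c,f).\tag{1}$$

Let $M_0$ consist of the four antecedents, their symmetric images and the trivial statements, over any $U\supseteq\{a,b,c,d,e,f\}$. Then $M_0$ is 3-coherent and has no perfect map.

**Proof:** Suppose $D$ displays the antecedents and none of the disjuncts. Lemma 1(b) gives $b\in An_D(ac)$. Lemma 1(a) and weak union give $b\notin An_D(ae)$. Thus $b$ is an ancestor of $c$. Symmetrically, $c$ is an ancestor of $b$, which is impossible. This proves (1), which $M_0$ violates.

For coherence, consider two graphs.

- $D_1$ has the arrow $b\to c$, and no edge on the pairs $ac$, $ae$, $df$.
- $D_2$ has the arrows $b\to c\to d$, and no edge on the pairs $ac$, $bd$, $ae$.

In both, all remaining pairs are joined by bidirected edges. By (F1), $D_1$ displays all the antecedents but the second, and $D_2$ all but the fourth.

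Each nonadjacent pair has only one separator. Indeed, a separator must omit every node that forms a two-edge collider path with the pair.

- For $df$ in $D_1$ this excludes every node.
- For $bd$ in $D_2$ it leaves only $c$, which is needed to block $b\to c\to d$.
- For $ae$ it leaves only $c$, which would activate $a\leftrightarrow b\leftrightarrow e$.
- For $ac$ it leaves $b$ and $e$. The node $b$ is needed to block $a\leftrightarrow b\to c$, and then $e$ would activate $a\leftrightarrow b\leftrightarrow e\leftrightarrow c$.

The only nonadjacent pairs sharing a node are $ac$ and $ae$. Their separators differ, so no nontrivial statement with a larger side is displayed. Thus both graphs are I-maps of $M_0$. The other two triples of antecedents are handled by exchanging $a$ with $d$, $b$ with $c$, and $e$ with $f$. □

## 4. CONSTRUCTION OF THE GRAPH

In this section $M$ is 2-coherent. Statements and separators refer to $M$ unless a graph is named. We first extract a preorder from $M$, and then use it to orient the edges of a graph.

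**Definition:** Two variables are *adjacent* if they have no separator. The resulting undirected graph is the *skeleton* of $M$. A statement $I(X,Z,Y)$ of $M$ is *maximal* if no $w\notin XYZ$ satisfies $I(Xw,Z,Y)$ or $I(X,Z,Yw)$. The set $XYZ$ of a maximal statement is called its *support*.

By Lemma 1(a), **the support of a maximal statement is ancestral in every I-map that displays the statement.**

**Definition:** Write $u\preceq v$ if every support containing $v$ contains $u$. The equivalence classes of this preorder are called *classes*. Let ${\downarrow}S$ be the set of all $u$ with $u\preceq v$ for some $v\in S$. A set $S$ with ${\downarrow}S=S$ is a *down-set*. A *certificate* for $u\not\preceq v$ is a maximal statement whose support contains $v$ and not $u$.

Every support is a down-set. Hence, in an I-map displaying a certificate for $u\not\preceq v$, no member of the class of $u$ is an ancestor of any member of ${\downarrow}v$.

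**Lemma 4:** Every statement $I(X,Z,Y)$ of $M$ extends to a statement $I(X',Z,Y')$ with $X\subseteq X'$, $Y\subseteq Y'$ and $X'Y'Z={\downarrow}(XYZ)$. Consequently:

(a) $I(X,Z',Y)$ holds whenever $Z\subseteq Z'\subseteq{\downarrow}(XYZ)-XY$.

(b) Every skeleton path from $X$ to $Y$ inside ${\downarrow}(XYZ)$ meets $Z$.

**Proof:** Enlarge $X$ and $Y$ until the statement is maximal. Its support contains ${\downarrow}(XYZ)$, and decomposition removes the excess. Part (a) follows by weak union and decomposition. Part (b) holds because no skeleton edge joins $X'$ to $Y'$. □

For a class $K$, let $N_K=\{u: k\not\preceq u\text{ for }k\in K\}$. Let $H_K$ be the skeleton restricted to $K\cup N_K$, with edges added to make $N_K$ complete. The construction requires two conditions, which Sections 5 and 6 will establish.

**(A)** $I(u,{\downarrow}(uv)-uv,v)$ holds for all nonadjacent $u,v$.

**(B)** Every $H_K$ is chordal.

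We often combine instances of (A) by repeated intersection: if $I(x,B-xy,y)$ holds for all $x\in X$ and $y\in Y$, where $XY\subseteq B$, then $I(X,B-XY,Y)$ holds.

The next lemma is the common first step in both proofs of (B). A chordless cycle $v_0,v_1,\dots,v_r$ of $H_K$, with $r\ge3$, has at most two nodes in $N_K$, and if it has two they are consecutive. We always number it so that $v_2,\dots,v_r\in K$. Reversing the cycle exchanges $v_0$ with $v_1$, and $v_2$ with $v_r$.

**Lemma 5:** Assume (A), and let $v_0,\dots,v_r$ be such a cycle. There are two statements $\sigma_0,\sigma_1$ of $M$ such that, for every I-map $D$ displaying both:

(a) $v_0$ and $v_2$ have a separator $S\subseteq An_D(v_0v_2)$ that contains $v_r$ and none of $v_2,\dots,v_{r-1}$;

(b) $v_1$ and $v_r$ have a separator $S'\subseteq An_D(v_1v_r)$ that contains $v_2$ and none of $v_3,\dots,v_r$.

**Proof:** Let $Y=\{v_2,\dots,v_{r-1}\}$ and $Z={\downarrow}(Kv_0)-Yv_0$. By (A) and intersection, $\sigma_0=I(v_0,Z,Y)$ holds. By decomposition and Lemma 1(b), $S=Z\cap An_D(v_0v_2)$ separates $v_0$ from $v_2$ in $D$, and hence in $M$. By Lemma 4(b), the skeleton path $v_0,v_r,v_{r-1},\dots,v_2$ meets $S$. It can do so only at $v_r$. Reversing the cycle gives $\sigma_1$ and (b). □

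For the rest of this section assume (A) and (B). A chordal graph that is not complete has two nonadjacent nodes, each of whose neighbors form a clique ([Dirac 1961]). In $H_K$ at least one of them lies in $K$. Deleting such nodes repeatedly, we obtain an ordering of $H_K$ that starts with $N_K$ and in which the earlier neighbors of every node form a clique. Fix one such ordering for each class.

**Definition:** Write $u<v$ if $u\preceq v$ and $v\not\preceq u$, or if $u$ precedes $v$ within one class. This is a strict partial order. The mixed graph $G$ has one edge for each adjacent pair $u,v$. The edge is $u\to v$ if $u<v$, and $u\leftrightarrow v$ if the two are incomparable.

We write $An$ and $pa$ without subscript for $G$. Down-sets are ancestral in $G$, and bidirected edges join only incomparable classes.

**Lemma 6:**

(a) Let $u\to v$ be an arrow within a class, and let $x\neq u$ have an edge pointing into $v$. Then $x$ is adjacent to $u$. If $x\leftrightarrow v$, then $x\leftrightarrow u$.

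(b) $I(v,\,pa(v),\,\{u:u<v\}-pa(v))$ holds for every $v$.

**Proof:** (a) Let $K$ be the class. Since $v\not<x$, both $u$ and $x$ are earlier neighbors of $v$ in $H_K$. They are therefore joined in $H_K$, and since $u\in K$ the edge belongs to the skeleton. If $x\leftrightarrow v$, the class of $x$ is incomparable with $K$.

(b) Let the class of $v$ be $K=\{k_1<\dots<k_n\}$, and put $B_j={\downarrow}K-\{k_{j+1},\dots,k_n\}$. We show by downward induction on $j$ that $I(x,B_j-xy,y)$ holds for all nonadjacent $x\in K\cap B_j$ and $y\in B_j$.

For $j=n$ this is (A). Assume it for $j$, and take such a pair in $B_{j-1}$. By (a), $k_j$ is nonadjacent to some $z\in\{x,y\}$, so $I(k_j,B_j-k_jz,z)$ holds. Intersection with $I(x,B_j-xy,y)$, followed by decomposition, gives $I(x,B_{j-1}-xy,y)$.

Finally, take $j$ with $v=k_j$, and apply intersection over the non-neighbors of $v$ in $B_j$. □

**Lemma 7:** Suppose that no collider path of $G$ has its ends separated, in $M$, by a set containing its interior. Then $G$ is a D-map of $M$.

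**Proof:** Extend a given statement to $I(X',Z,Y')$ as in Lemma 4. The set $B=X'Y'Z$ is ancestral in $G$. If $G$ does not display the extension, then by (F1) a collider path inside $B$ joins some $x\in X'$ to some $y\in Y'$. But weak union gives $I(x,B-xy,y)$, contrary to the hypothesis. □

## 5. FOUR STATEMENTS SUFFICE

In this section $M$ is 4-coherent. Lemma 8 shows that $G$ can be constructed, Lemma 9 that it is a D-map, and Lemma 10 that it is an I-map.

**Lemma 8:** $M$ satisfies (A) and (B).

**Proof:** Let $S$ be an inclusion-minimal separator of $u$ and $v$, and suppose $s\in S-{\downarrow}(uv)$. Take an I-map $D$ displaying $I(u,S,v)$ and certificates for $s\not\preceq u$ and $s\not\preceq v$. Then $s\notin An_D(uv)$, and Lemma 1(b) yields a smaller separator. Hence $S\subseteq{\downarrow}(uv)$, and Lemma 4(a) gives (A).

Suppose $H_K$ has a chordless cycle $v_0,\dots,v_r$. Take an I-map $D$ displaying $\sigma_0$, $\sigma_1$ and, for each $i\in\{0,1\}$ with $v_i\in N_K$, a certificate for $v_2\not\preceq v_i$. These are at most four statements.

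Lemma 5 gives $v_r\in An_D(v_0v_2)$ and $v_2\in An_D(v_1v_r)$. If $v_1\in K$, then $v_0,v_1,v_2$ is a skeleton path, so Lemma 4(b) gives $v_1\in S\subseteq An_D(v_0v_2)$. Likewise, if $v_0\in K$ then $v_0\in An_D(v_1v_r)$.

Thus each member of $Q=K\cap\{v_0,v_1,v_2,v_r\}$ is an ancestor in $D$ of another of these four nodes. The certificates force that node to be in $Q$ as well. Since $Q$ is nonempty, $D$ has a directed cycle, a contradiction. □

A long collider path has many arrowheads, each of which might need its own certificate. The next proof certifies only the two outermost ones.

**Lemma 9:** $G$ is a D-map of $M$.

**Proof (by contradiction):** By Lemma 7, we may take a shortest collider path $\pi=(a,c_1,\dots,c_m,b)$ of $G$ such that $I(a,Z,b)$ holds for some $Z\supseteq C=\{c_1,\dots,c_m\}$. The ends are nonadjacent, so $m\ge1$.

First, $c_1\not\preceq a$. Otherwise the first edge is an arrow $a\to c_1$ within a class, and Lemma 6(a) makes $a$ adjacent to the node after $c_1$. That node is not $b$, so it is $c_2$, and $c_1\leftrightarrow c_2$. Then $a\leftrightarrow c_2$, and deleting $c_1$ gives a shorter counterexample. Similarly $c_m\not\preceq b$.

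Take an I-map $D$ displaying $I(a,Z,b)$ and certificates for these two relations. Among $c_1$ and its descendants in $D$, choose $c\in C$ that is not an ancestor in $D$ of any other member of $C$. Since $c_1\notin An_D(a)$, also $c\notin An_D(a)$. Choose $d$ from $c_m$ in the same way, so that $d\notin An_D(b)$.

Consider any proper subpath of $\pi$, with distinct ends $u,v$ and interior $J$. Let $A=An_D(Juv)$. By the minimality of $\pi$, the statement $I(u,A-uv,v)$ fails in $M$, and therefore in $D$. So $D$ has a collider path from $u$ to $v$ inside $A$. Moreover, if $v\notin An_D(Ju)$, this path points into $v$. For otherwise it contains an arrow $v\to w$ with $w\in A$. By acyclicity $w\in An_D(Ju)$, and then $v\in An_D(Ju)$.

Apply this to the subpaths of $\pi$ between $a$ and $c$, between $c$ and $d$ (if $c\ne d$), and between $d$ and $b$. By the choice of $c$ and $d$, the resulting collider paths of $D$ point into $c$ and $d$ wherever these are their ends. Their concatenation is a walk from $a$ to $b$ inside $An_D(Zab)$ whose interior nodes are all colliders. By (F1), $D$ does not display $I(a,Z,b)$, a contradiction. □

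**Lemma 10:** $G$ is an I-map of $M$.

**Proof:** By Lemma 9, nonadjacent nodes $u,v$ have a separator in $G$. By (F1), $G$ then displays $I(u,An(uv)-uv,v)$. For a down-set $B$, the induced graph $G_B$ displays exactly the statements of $G$ that lie within $B$. So $G_B$ satisfies the hypotheses of (F4).

We prove by induction on the size of the down-set $B$ that all statements of $G_B$ hold in $M$. By (F4) and Lemma 4(a), it suffices to give each nonadjacent pair $u,v\in B$ a separator in $M$ that is contained in $An(uv)$. If ${\downarrow}(uv)\ne B$, the induction hypothesis does so. If $u$ and $v$ are comparable, Lemma 6(b) does so.

There remains the case in which $u\in K$ and $v\in K'$ lie in incomparable classes and $B={\downarrow}(KK')$. Both $B-K$ and $B-K'$ are smaller down-sets. No arrow of $G_B$ leaves $K$ or $K'$, and all edges between these two classes are bidirected. By (A) and intersection,

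$$I(X,B-XY,Y)\quad\text{whenever }X\subseteq K,\ Y\subseteq K'\text{ and no edge joins }X\text{ to }Y.\tag{2}$$

*Case 1: One of the two nodes, say $u$, has no bidirected edge in $G_B$.*

Let $E\subseteq K$ consist of $u$ and its descendants in $G_B$, and let $W=B-EK'$. By Lemma 6(a), a bidirected edge at a node of $E$ would pass back along a directed path to $u$. So no edge joins $E$ to $K'$, and (2) with decomposition gives $I(u,W,v)$.

The set $Wu$ is ancestral, and the only edges of $u$ within it come from its parents. Hence $G$ displays $I(u,pa(u),W-pa(u))$. This statement lies within $B-K'$, so it holds in $M$. Contraction and decomposition give $I(u,pa(u),v)$.

*Case 2: Both $u$ and $v$ have bidirected edges in $G_B$.*

A *district* is a connected component of the bidirected edges of $G_B$. Call two distinct nodes of $KK'$ *linked* if they are joined by an arrow or lie in one district. Let $X$ consist of $u$ and all nodes reachable from it by links, and let $Y=KK'-X$.

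We claim that $v\in Y$. Suppose first that $x$ and $y$ both have bidirected edges in $G_B$ and are connected by a path within $K$. By Lemma 6(a), a shortest such path has no collider. It therefore contains a node $s$ with directed paths to $x$ and $y$, possibly of length zero. By Lemma 6(a) again, $s$ shares the bidirected neighbors of both. So $x$ and $y$ lie in one district. The same holds within $K'$.

Now suppose a chain of links leads from $u$ to $v$. The preceding observation applies to the ends of each maximal run of arrows in the chain. Hence $u$ and $v$ lie in one district, and a collider path joins them inside $B$. This contradicts (A) and Lemma 9, and proves the claim.

Put $R=B-KK'$. Let $X_1,Y_1$ be the parts of $X,Y$ in $K$, and $X_2,Y_2$ their parts in $K'$. By (2),

$$I(X_1,B-X_1Y_2,Y_2)\qquad\text{and}\qquad I(X_2,B-X_2Y_1,Y_1).$$

Also, $G$ displays $I(X_1,R,Y_1)$. Otherwise (F1) gives a collider path from $X_1$ to $Y_1$ inside $B-K'$, and by passing to a subpath we may assume that its interior lies in $R$. No arrow leads from $K$ to $R$, so this path is a single edge or is entirely bidirected. Its ends would then be linked.

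By induction $I(X_1,R,Y_1)$ holds in $M$, and so does $I(X_2,R,Y_2)$. Apply Lemma 1(c) in an I-map displaying these four statements. We obtain $I(X,R,Y)$, and hence $I(u,R,v)$.

Let $S\subseteq R$ be an inclusion-minimal separator of $u$ and $v$. If $S\not\subseteq An(uv)$, choose $w\in S-An(uv)$ that is not an ancestor of any other member of $S$. By Lemmas 9 and 1(b), $G$ displays both $I(u,S,v)$ and $I(u,S-w,v)$. By weak transitivity it displays, say, $I(u,S-w,w)$; the other alternative is symmetric. This statement lies within $B-K'$, so it holds in $M$. Contraction with $I(u,S,v)$ gives $I(u,S-w,v)$ in $M$, contradicting minimality. Thus $S\subseteq An(uv)$. □

A perfect map witnesses $k$-coherence for every $k$. Lemmas 3, 8, 9 and 10 therefore establish our main result.

**Theorem 11:** A dependency model over $U$ is the restriction to $U$ of the model of a DAG over some superset of $U$ iff it is 4-coherent. For $|U|\ge6$, four cannot be replaced by three.

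## 6. DAGS WITHOUT HIDDEN VARIABLES

In this section $M$ is 2-coherent by DAGs, and all I-maps are DAGs over $U$. Three properties of DAGs let us manage with fewer statements.

1. Nonadjacent nodes of a DAG have a separator. Thus nodes adjacent in $M$ are adjacent in every I-map.
2. The parents of a node separate it from its other non-descendants.
3. If $C$ and $C'$ are ancestral, the moral graph of $CC'$ is the union of their moral graphs.

By the third property and 2-coherence, any two supports $C,C'$ satisfy

$$I(C-C',\,C\cap C',\,C'-C).\tag{3}$$

For a class $K$, write $P_K={\downarrow}K-K$.

**Lemma 12:**

(a) $I(K,P_K,N_K-P_K)$ holds for every class $K$. In particular, adjacent nodes are comparable under $\preceq$.

(b) $M$ satisfies (A).

(c) Let $a,b\in P_K$ be nonadjacent and joined by a skeleton path whose interior lies in $K$. Then some support contains $a$ and $b$ and is disjoint from $K$.

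**Proof:** (a) Fix $k\in K$, write $P=P_K$, and let $u\in N_K-P$. Choose a support $C'$ that contains $u$ and is disjoint from $K$. Each $w\in C'-P$ satisfies $w\not\preceq k$, so some support $C$ contains $KP$ and omits $w$. From (3), decomposition and weak union give $I(K,PC'-w,w)$. Intersection over all these $w$ gives $I(K,P,C'-P)$, and hence $I(K,P,u)$. Composition over all $u$ proves (a).

(b) By Lemma 4(a), it suffices to find a separator inside ${\downarrow}(uv)$. For incomparable $u,v$, part (a) supplies one. Otherwise let $u\preceq v$, and let $S$ be an inclusion-minimal separator. If $s\in S-{\downarrow}v$, take an I-map displaying $I(u,S,v)$ and a certificate for $s\not\preceq v$. The support of the certificate contains both $u$ and $v$, so Lemma 1(b) yields a smaller separator. Hence $S\subseteq{\downarrow}v$.

(c) By (b), $a$ and $b$ have a separator $S\subseteq P_K$. Extend $I(a,S,b)$ to a maximal statement $I(X,S,Y)$. If its support met $K$, it would contain $K$. The given path would then have an edge from $X$ to $Y$, which is impossible. □

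**Lemma 13:** $M$ satisfies (B).

**Proof (by contradiction):** Let $v_0,\dots,v_r$ be a chordless cycle of $H_K$. Both $v_0$ and $v_1$ have neighbors in $K$, so by Lemma 12(a) the cycle lies in ${\downarrow}K$.

Take an I-map $D$ displaying $\sigma_0$ and $\sigma_1$. By Lemma 5, $v_r\in An_D(v_0v_2)$ and $v_2\in An_D(v_1v_r)$. Acyclicity then prevents $v_1\in An_D(v_0v_2)$ and $v_0\in An_D(v_1v_r)$ from holding together. Reversing the cycle if necessary, assume $v_1\notin An_D(v_0v_2)$.

The separator $S$ of Lemma 5(a) now contains $v_r$ and none of $v_1,\dots,v_{r-1}$. These latter nodes form a skeleton path through $v_2$. When $I(v_0,S,v_2)$ is extended by Lemma 4, they all fall on the side of $v_2$. Therefore

$$I(v_0,S,\{v_1,\dots,v_{r-1}\}).\tag{4}$$

In particular, $v_0$ and $v_1$ are nonadjacent. Since they are joined in $H_K$, both lie in $N_K\cap{\downarrow}K=P_K$.

Take an I-map $D'$ displaying (4) and the maximal statement given by Lemma 12(c) for $v_0,v_1$. In $D'$ we have $v_0\to v_r$, and $v_r$ is not an ancestor of $v_1$. No $v_i$ with $1\le i<r$ is a parent of $v_r$, since $v_0\to v_r\leftarrow v_i$ would violate (4). So $I(v_r,pa_{D'}(v_r),v_1)$ holds in $D'$, and hence in $M$. But the skeleton path $v_1,\dots,v_r$ avoids this separator, contradicting Lemma 4(b). □

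**Theorem 14:** A dependency model over $U$ has a perfect map that is a DAG over $U$ iff it is 2-coherent by DAGs. Two cannot be replaced by one.

**Proof:** Necessity is immediate, and the lower bound was given in Section 3. For sufficiency, Lemmas 12 and 13 allow us to construct $G$. By Lemma 12(a), it is a DAG.

*$G$ is an I-map.* Let $v$ lie in the class $K$, and let $L=\{u:u<v\}$. Lemma 6(b) gives $I(v,pa(v),L-pa(v))$. Lemma 12(a), with decomposition and weak union, gives $I(v,L,N_K-P_K)$. By contraction, $pa(v)$ separates $v$ from every nonadjacent $u$ with $v\not<u$. Thus each nonadjacent pair has a separator among its ancestors, and Lemma 4(a) and (F4) apply.

*$G$ is a D-map.* By Lemma 7, we need only consider a path $a\to c\leftarrow b$ and a separator $Z$ of its ends. By Lemma 6(a), neither end lies in the class $K$ of $c$, so both lie in $P_K$. Take an I-map displaying $I(a,Z,b)$ and the maximal statement of Lemma 12(c). It contains $a\to c\leftarrow b$, so $c\notin Z$. □

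In particular, a probability distribution is faithful to some DAG iff any two of its conditional independencies are displayed together by one of its Bayesian networks. No positivity assumption is needed.

## 7. AXIOMS OF BOUNDED ARITY

We consider *disjunctive axioms*

$$\sigma_1\ \&\cdots\&\ \sigma_k\ \Rightarrow\ \tau_1\text{ or }\cdots\text{ or }\tau_m,$$

whose statements are written over distinct single variables, as in (1). An axiom with set variables stands for the collection of its instances. The *arity* is $k$.

**Definition:** An axiom is *sound* if it is obeyed by every DAG whose nodes include the variables it mentions. It is *sound over $U$* if it is obeyed by every DAG whose nodes are exactly $U$.

**Definition:** A *derivation* of an axiom starts from its antecedents and reasons by cases. Each step applies a permitted axiom whose antecedents are present, and opens one branch for each disjunct. Every branch must reach one of the desired disjuncts. A set of sound axioms is *complete* if every sound axiom is derivable from it.

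**Lemma 15:** A model $M$ over $U$ is $k$-coherent iff it obeys all sound axioms of arity at most $k$ whose variables lie in $U$. The same holds for coherence by DAGs and axioms sound over $U$.

**Proof:** Suppose $M$ is $k$-coherent and contains the antecedents of such an axiom. An I-map displaying them displays one of the disjuncts, which therefore holds in $M$.

Conversely, suppose no I-map displays $\Sigma\subseteq M$, where $|\Sigma|\le k$. Form the axiom whose antecedents are $\Sigma$ and whose disjuncts are all the statements over $U$ that fail in $M$. It is sound in the relevant sense, and $M$ violates it. □

**Theorem 16:**

(a) The sound axioms of arity at most four are complete for d-separation. Those of arity at most three are not.

(b) For each fixed $U$, every axiom sound over $U$ is derivable from axioms of arity at most two that are sound over $U$.

**Proof:** (a) Let $U$ be the set of variables of a given sound axiom. Start from its antecedents and the trivial statements. As long as the statements on a branch violate a sound axiom of arity at most four with variables in $U$, apply that axiom. Each step adds a new statement, so the process terminates.

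By Lemma 15 and Theorem 11, the statements on each finished branch form the restriction to $U$ of a DAG model. They contain the given antecedents, and hence one of the given disjuncts.

For the second claim, consider an attempted derivation of (1) from sound axioms of arity at most three. Let $U$ include all the variables it uses. By Lemmas 3 and 15, $M_0$ obeys every axiom applied. Some branch therefore stays inside $M_0$, and never reaches a disjunct of (1).

(b) Repeat the first argument, using Theorem 14. □

Geiger's definition of completeness is the derivational one used here, and his treatment of bounded sets of functional-restricted axioms bounds their arity. In this sense Theorem 16(a) refutes his conjecture. In particular, his Horn axioms $R_0(n)$ are all derivable at arity four, once disjunctions that are not functional-restricted are admitted.

His discussion of the conjecture also speaks of *finite* sets of axioms. Our set is infinite, and we make no claim about that reading.

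## 8. CONCLUSIONS

We have determined how many statements must be examined together to decide whether a dependency model has a perfect DAG representation. The results are:

1) One statement at a time characterizes the multi-DAG models.
2) Without hidden variables, two statements at a time force a single perfect map, and one does not.
3) With hidden variables, four statements at a time force a single perfect map, and three do not.
4) The least arity of a complete set of disjunctive axioms for d-separation is four, when the set may be infinite and the number of disjuncts is unrestricted.

Two related questions are not settled here:

1) What is the least arity needed to derive just the sound Horn axioms? It lies between two and four, since multi-DAG models need not obey contraction.
2) Is there a similar bound when the graphs may contain selection variables or directed cycles?

## GLOSSARY

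**Arity:** The number of antecedents of an axiom.

**Certificate for $u\not\preceq v$:** A maximal statement that mentions $v$ and not $u$.

**Class:** A maximal set of variables that belong to exactly the same supports.

**$k$-coherent model:** A model in which any $k$ or fewer statements are displayed by a common I-map.

**Maximal statement:** A statement $I(X,Z,Y)$ of the model in which neither $X$ nor $Y$ can be enlarged.

**Support:** The set of variables mentioned by a maximal statement.
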